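# Synchronization of input-feedforward passive agents: beyond fixed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear consensus protocol can synchronize heterogeneous agents that are input-feedforward passive (IFP). Proskurnikov and Mazo proved this for a fixed strongly connected graph with weak couplings. We characterize the time-varying directed graphs with bounded gains for which their conclusions hold. The protocol synchronizes in $L_2$ all globally defined solutions of all agents with given IFP indices if and only if a linear matrix inequality has, for large times, a positive solution of finite total variation. For weak couplings and regular agents (radially unbounded storage and mild smoothness), asymptotic synchronization is guaranteed if and only if two conditions hold: the graph is strongly connected over time windows of every length, and it is eventually balanced by uniformly positive node weights of finite total variation. A periodic graph that is strongly connected on average and cannot be balanced destabilizes even harmonic oscillators. We also give a dynamic protocol for which uniform joint strong connectivity suffices, provided that each agent knows its out-degree and the increments of its own output. The results are applied to a traffic flow model with delayed drivers.

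## 1. Introduction

Synchronization through local interactions is a basic mechanism of coordination in natural and engineered networks. The interactions are rarely constant, since links fail, vehicles move and sensors are used in turn.

For single integrators, changes of topology are well understood. The linear consensus protocol converges on directed graphs that are only jointly connected over time, and no balance between incoming and outgoing weights is needed (Moreau, 2004). Heterogeneous linear agents can be synchronized over such graphs by the internal model approach (Wieland et al., 2011), which requires a model of each agent and a shared reference generator.

Passivity makes these models unnecessary. The consensus protocol synchronizes passive agents over balanced graphs (Chopra and Spong, 2006) and over fixed strongly connected graphs (Chopra, 2012). Qu and Simaan (2014) allowed a shortage of passivity. The main theorem of Proskurnikov and Mazo (2017), which is our starting point, covers all IFP agents on a fixed strongly connected graph under an explicit local bound on the gains.

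Later work gave matrix conditions on the passivity indices (Li et al., 2019) and treated nonlinear couplings on fixed graphs (Yue and Zelazo, 2025; Su et al., 2026). Proskurnikov (2026), whose text was not available to us, views diffusive coupling as a quadratic constraint. The closest time-varying result known to us is that of Li et al. (2021). It concerns particular IFP agents arising in optimization, on jointly connected graphs that are balanced at every instant.

This leaves open whether balance is needed at all, and which time-varying graphs synchronize all IFP agents. We answer these questions for bounded measurable gains.

- Theorem 1 replaces both hypotheses of Proskurnikov and Mazo, a fixed strongly connected graph and weak coupling, by one condition that is necessary and sufficient for $L_2$-synchronization.
- Theorem 2 gives the exact condition for asymptotic synchronization of regular agents under weak coupling. For stronger couplings it is exact up to an arbitrarily small relative change of the indices.
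- Theorem 3 shows that, for periodic graphs that are strongly connected on average, harmonic oscillators already force the balance condition.
- Theorem 4 removes the balance condition and the bound on the network gains by a dynamic protocol that uses additional local information.

For constant node weights, the sufficiency proofs reduce to the known storage function argument. The main work lies in the converse statements. They use separation of convex cones, as in the lossless S-procedure (Megretski and Treil, 1993) and converse passivity theorems (Khong and van der Schaft, 2018). We adapt this idea to time-varying couplings and realize the resulting signals by smooth time-invariant agents of order at most four.

## 2. Preliminaries

Throughout, $N\ge2$. We write $e_i$ for the coordinate vectors of $\mathbb R^N$, $\mathbf 1$ for the vector of ones, $\mathbf 1_S$ for the indicator vector of a set $S$, and $\Pi=I-\mathbf 1\mathbf 1^\top/N$. Monotonicity of vector functions is understood entrywise.

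### 2.1 Time-varying graphs and their connectivity properties

A time-varying graph is given by a **bounded measurable** matrix function $A(t)=(a_{ij}(t))$, $t\ge0$, with $a_{ij}\ge0$ and $a_{ii}=0$. Its in- and out-degrees are $d_i^+=\sum_ja_{ij}$ and $d_i^-=\sum_ja_{ji}$, and $D>0$ denotes a common bound on them. Its Laplacian is $L=\operatorname{diag}(d_i^+)-A$.

A *cut* is a nonempty proper subset $S$ of the nodes. Put
$$a_S(t)=\sum_{i\in S,\ j\notin S}a_{ij}(t).$$
A fixed graph is strongly connected exactly when $a_S>0$ for all cuts. In that case the left kernel of $L$ is spanned by a unique positive vector $q$ with $\mathbf 1^\top q=1$, called the *Perron vector*.

**Definition 1.** The graph is *$\tau$-connected* if $\liminf_{t\to\infty}\int_t^{t+\tau}a_S(s)\,ds>0$ for every cut $S$.

Being $\tau$-connected for some $\tau$ is the usual uniform joint strong connectivity.

**Definition 2.** A *multiplier* is a function $p:[t_0,\infty)\to\mathbb R^N$, for some $t_0\ge0$, that has finite total variation and satisfies $\inf_{i,t}p_i(t)>0$. The graph is *balanceable* if some multiplier satisfies $p(t)^\top L(t)=0$ for almost all $t\ge t_0$.

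Fixed strongly connected graphs are balanceable, with $p\equiv q$. So are graphs with $d_i^+(t)=d_i^-(t)$ for all $i,t$, with $p\equiv\mathbf 1$.

### 2.2 Input-feedforward passivity

The agents are the systems
$$\dot x_i=f_i(x_i,u_i),\qquad y_i=h_i(x_i),\qquad x_i\in\mathbb R^{n_i},\quad u_i,y_i\in\mathbb R^m. \tag{1}$$
Along a solution, states are locally absolutely continuous, and inputs and outputs are locally square integrable.

**Definition 3.** Agent $i$ is IFP($\alpha_i$) if there is a storage function $V_i\ge0$ such that, along all solutions,
$$V_i(x_i(T))-V_i(x_i(0))\le\int_0^T\big(y_i^\top u_i+\alpha_i|u_i|^2\big)\,dt. \tag{2}$$
It is *regular* if, in addition, $V_i$ is radially unbounded, $f_i$ is continuous and $h_i$ is $C^1$.

These are the regularity assumptions of Proskurnikov and Mazo (2017). We fix $m\ge1$ and indices $\alpha_i\ge0$. Passive agents correspond to $\alpha_i=0$.

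## 3. Main Results: Synchronization over Time-Varying Graphs

**Definition 4.** A solution defined on $[0,\infty)$ is *output synchronized* if $y_i(t)-y_j(t)\to0$ for all $i,j$. It is *output $L_2$-synchronized* if $y_i-y_j\in L_2[0,\infty)$ for all $i,j$.

Let $\mathcal P(\alpha)$ be the class of all groups (1) in which agent $i$ is IFP($\alpha_i$), and let $\mathcal R(\alpha)$ be the subclass of groups of regular agents. A protocol *synchronizes* a class if, for every group in it, every closed-loop solution defined on $[0,\infty)$ is output synchronized. The term *$L_2$-synchronizes* is defined in the same way.

### 3.1 Exact criteria for the linear protocol

Consider the protocol
$$u_i(t)=\sum_{j=1}^Na_{ij}(t)\big(y_j(t)-y_i(t)\big). \tag{3}$$
Its couplings are called *weak* if
$$\sup_{t\ge0}\alpha_id_i^+(t)<\tfrac12\qquad\forall i. \tag{4}$$
For a vector or vector function $p$, put $P=\operatorname{diag}(p_i)$, $\Lambda=\operatorname{diag}(\alpha_i)$ and
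$$Q_p=\tfrac12(PL+L^\top P)-L^\top P\Lambda L .$$
This matrix is linear in $p$. The first theorem does not assume (4).

**Theorem 1.** The protocol (3) $L_2$-synchronizes $\mathcal P(\alpha)$ if and only if there exist a multiplier $p$ and $\varepsilon>0$ such that
$$Q_p(t)\succeq\varepsilon\Pi\qquad\text{for almost all }t\ge t_0. \tag{5}$$
If (5) holds and the agents are regular, then every solution that exists at time $t_0$ is prolongable to $\infty$, bounded and output synchronized.

**Remark 1.** For a fixed strongly connected graph, (4) implies (5) with $p\equiv q$ and $t_0=0$, by Lemma 1 in the Appendix. Thus Theorem 1 contains both statements of the theorem of Proskurnikov and Mazo. Condition (4) is not necessary: for a fixed connected undirected graph and equal indices $\alpha_i=\alpha_0$, condition (5) reads $\alpha_0\lambda_{\max}(L)<1$.

Asymptotic synchronization needs less than (5).

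**Theorem 2.**

1. Let the couplings be weak. The protocol (3) synchronizes $\mathcal R(\alpha)$ if and only if the graph is balanceable and is $\tau$-connected for every $\tau>0$. In this case, every solution that exists at the time $t_0$ of Definition 2 is prolongable to $\infty$ and bounded.
2. For arbitrary couplings, consider the following condition: the graph is $\tau$-connected for every $\tau>0$, and some multiplier satisfies $Q_p(t)\succeq0$ for almost all $t\ge t_0$. It is necessary for (3) to synchronize $\mathcal R(\alpha)$. It is sufficient for (3) to synchronize $\mathcal R(\theta\alpha)$ for every $\theta\in[0,1)$.

All proofs are in the Appendix. The necessity statements remain true if only $C^\infty$ agents of order at most four are admitted.

**Remark 2.** Theorem 2 allows graphs that are disconnected at every instant. For example, activate the edges of a connected undirected graph with $N\ge3$ one at a time, for equal shares of a cycle whose length tends to zero.

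When the graph stays strongly connected, the criteria become explicit.

**Corollary 1.** Let the couplings be weak, and let $A(t)$ stay in a compact set of adjacency matrices of strongly connected graphs. The following are equivalent:

1. the protocol (3) $L_2$-synchronizes $\mathcal P(\alpha)$;
2. the protocol (3) synchronizes $\mathcal R(\alpha)$;
3. on some ray $[t_0,\infty)$, the Perron vector $q(t)$ coincides almost everywhere with a function of finite total variation.

If $A(t)$ takes finitely many values, the last condition means that $q(t)$ is eventually constant almost everywhere.

Finite variation of the stationary vector is a classical *sufficient* condition for strong ergodicity of weakly ergodic Markov chains (Isaacson and Madsen, 1976). In the present problem it is also necessary.

### 3.2 Examples: what happens without balance

**A graph converging to an undirected one.** Let $N=2$, $\alpha=0$, $a_{12}=1$ and $a_{21}(t)=1+(2+t)^{-r}\sin t$, where $r>0$. The Perron vector is proportional to $(a_{21},1)$. By Corollary 1, the protocol synchronizes all regular passive agents if and only if $r>1$. Hence convergence of $A(t)$ to a connected undirected graph is not enough. On the other hand, the slowly converging but monotone gain $a_{21}(t)=1+1/\ln(2+t)$ guarantees synchronization.

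**Harmonic oscillators.** For periodic graphs, a counterexample can always be found among the passive linear agents
$$\ddot\xi_i+\omega_i^2\xi_i=g_iu_i,\qquad y_i=\dot\xi_i\in\mathbb R,\qquad \omega_i,g_i>0, \tag{6}$$
whose storage functions are $(\dot\xi_i^2+\omega_i^2\xi_i^2)/(2g_i)$.

**Theorem 3.** Let $A(t)$ be periodic, and let its mean value define a strongly connected graph. Suppose that no constant positive vector $p$ satisfies $p^\top L(t)=0$ almost everywhere. Then there are oscillators (6) for which the network (3), (6) is exponentially unstable and has a solution with $\max_{i,j}|y_i-y_j|$ unbounded. The gains $g_i$ and the differences $|\omega_i-\omega_j|$ can be taken arbitrarily small.

Thus no dwell time, however long, makes switching between strongly connected graphs with different Perron vectors safe for all passive agents. This contrasts with the stabilizing effect of fixed couplings on non-identical oscillators (Seyboth et al., 2012). The mechanism is parametric resonance, which Baumann et al. (2020) found in second-order consensus with periodic coupling.

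### 3.3 Synchronization without balance

To handle the graphs excluded by Theorem 2, the protocol has to change. Give agent $i$ two auxiliary states $w_i\in\mathbb R$ and $z_i\in\mathbb R^m$, and set
$$\begin{aligned}
u_i&=k_i(z_i-y_i),\\
\dot w_i&=\sum_ja_{ij}w_j-d_i^-w_i,\qquad w_i(0)=1,\\
w_i\dot z_i&=\sum_ja_{ij}w_j(z_j-z_i)-u_i .
\end{aligned} \tag{7}$$
Without the term $u_i$, the last two equations are the push-sum algorithm (Kempe et al., 2003; Nedić and Olshevsky, 2015) in continuous time (Touri and Gharesifard, 2015). We use it as a passive system through which the agents interact.

**Theorem 4.** Let the graph be $\tau$-connected for some $\tau>0$, and let $k_i>0$ satisfy $\alpha_ik_i<1$. Then the protocol (7) $L_2$-synchronizes $\mathcal P(\alpha)$. For regular agents, every solution is prolongable to $\infty$, bounded and output synchronized.

**Remark 3.** The protocol needs no common frame of reference. Indeed,
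$$z_j-z_i=(y_j-y_i)+u_j/k_j-u_i/k_i,$$
and agent $i$ may store $z_i-y_i(0)$ instead of $z_i$. It then uses relative outputs, the messages $w_j$ and $u_j/k_j$, its out-degree, and its own increment $y_i(t)-y_i(0)$. One limitation is that $\dot z_i\in L_2$, so the synchronous motion cannot be a nonconstant periodic one.

**Remark 4.** Relative measurements alone do not suffice for Theorem 4. Suppose that $A(t)=0$ on arbitrarily late intervals of a fixed length. Step 1 of Section A.3 then gives regular agents that, with zero inputs, keep disagreeing on these intervals and agree at all other times. Any controller that stays idle while all measured deviations vanish fails to synchronize them.

## 4. Synchronization in Traffic Flow Modeling

Consider vehicles with velocities $y_i=v_i$ and reaction delays $\alpha_i$:
$$\dot v_i(t)=u_i(t-\alpha_i). \tag{8}$$
For a square integrable initial input on $[-\alpha_i,0]$, there is a constant $\mathcal V_i$, depending only on the initial data, such that
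$$\int_0^T(v_iu_i+\alpha_iu_i^2)\,dt\ge-\mathcal V_i\qquad\forall T\ge0 \tag{9}$$
(Proskurnikov and Mazo, 2017, Section 3.3). This inequality can replace (2) in our integral estimates.

**Corollary 2.** Let the graph be $\tau$-connected for some $\tau>0$.

1. If the graph is balanceable and (4) holds, then the protocol (3) gives $v_i-v_j\to0$.
2. If $k_i>0$, $\alpha_ik_i<1$, $z_i(0)=v_i(0)$ and the initial inputs are zero, then the protocol (7) gives $v_i(t)\to\frac1N\sum_jv_j(0)$.

On a circular road, $u_i=K_i(t)(v_{i-1}-v_i)$ with $v_0=v_N$, and the weights $p_i=1/K_i$ balance the graph. Hence the velocities synchronize whenever the sensitivities $K_i$ have finite total variation, $\inf_tK_i(t)>0$ and $\sup_t\alpha_iK_i(t)<1/2$. The second statement covers automated vehicles with intermittent one-way links.

## 5. Conclusions and Future Work

We have characterized the bounded time-varying graphs on which the linear protocol $L_2$-synchronizes all IFP agents with given indices. Under weak coupling, we have done the same for asymptotic synchronization of regular agents. In both cases a balancing vector of finite total variation is indispensable, whereas the protocol (7) does not need one. The exact condition for asymptotic synchronization in the boundary case $\theta=1$ of Theorem 2(2) remains open when (4) fails. Communication delays and nonlinear couplings are further directions.

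## Appendix A. Technical Proofs

For $y=(y_1,\dots,y_N)$ and a symmetric $N\times N$ matrix $G$, write $G[y]=\sum_{i,j}G_{ij}y_i^\top y_j$. Let $\sigma_i=y_i^\top u_i+\alpha_i|u_i|^2$ be the supply rate. Unless the protocol (7) is under discussion, $u$ is given by (3), so that
$$\sum_ip_i\sigma_i=-Q_p[y]. \tag{A.1}$$
For IFP agents, (2) gives
$$E_i(t):=V_i(x_i(0))+\int_0^t\sigma_i\,ds\ \ge\ V_i(x_i(t))\ \ge\ 0. \tag{A.2}$$

### A.1 Auxiliary lemmas

Part (b) of the first lemma is the computation of Proskurnikov and Mazo (2017).

**Lemma 1.** Let $p$ be a nonnegative vector.

(a) If $Q_p\succeq0$, then $p^\top L=0$.

(b) If $p^\top L=0$, then
$$Q_p[y]=\tfrac12\sum_{i,j}p_ia_{ij}|y_i-y_j|^2-\sum_ip_i\alpha_i|u_i|^2\ \ge\ \sum_{i,j}p_i\big(\tfrac12-\alpha_id_i^+\big)a_{ij}|y_i-y_j|^2 .$$

*Proof.* Since $L\mathbf 1=0$, we have $\mathbf 1^\top Q_p\mathbf 1=0$ and $Q_p\mathbf 1=L^\top p/2$. This proves (a).

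For (b), multiply the identity
$$-2y_i^\top u_i=\sum_ja_{ij}\big(|y_i-y_j|^2+|y_i|^2-|y_j|^2\big)$$
by $p_i$ and sum over $i$. The terms $|y_i|^2-|y_j|^2$ cancel because $p^\top L=0$. Finally, $|u_i|^2\le d_i^+\sum_ja_{ij}|y_i-y_j|^2$ by the Cauchy–Schwarz inequality. ∎

**Lemma 2.** Let $p$ be a multiplier with $Q_p\succeq0$ almost everywhere. Let $E_i\ge0$ be primitives of $\sigma_i$ on $[t_0,T_*)$, where $T_*\le\infty$. Then the $E_i$ are bounded and $\int_{t_0}^{T_*}Q_p[y]\,dt<\infty$. For regular agents, every solution that exists at $t_0$ is prolongable to $\infty$, with $x$ and $\dot y$ bounded.

*Proof.* Let $v(t)$ be the sum of the total variations of the functions $\ln p_i$ on $[t_0,t]$. Then $v(\infty)<\infty$, the function $\tilde p=e^{-v}p$ is nonincreasing, and $Q_{\tilde p}=e^{-v}Q_p$. Since $E_i\ge0$, Stieltjes integration by parts gives
$$\int_{t_0}^T\tilde p_i\sigma_i\,dt\ge\tilde p_i(T)E_i(T)-\tilde p_i(t_0)E_i(t_0).$$
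Summing over $i$ and using (A.1), we obtain
$$p(T)^\top E(T)+\int_{t_0}^TQ_p[y]\,dt\le e^{v(\infty)}p(t_0)^\top E(t_0).$$
This proves the first claim.

For regular agents, (A.2) now bounds $x$ on the maximal interval of existence, which is therefore infinite. Then $y$, $u$, $\dot x$ and $\dot y_i=h_i'(x_i)\dot x_i$ are bounded. ∎

**Lemma 3.** Let $z=(z_1,\dots,z_N)$ be locally absolutely continuous, with $\int_0^\infty\sum_{i,j}a_{ij}|z_i-z_j|^2dt<\infty$. Put $\Delta=\max_{i,j}|z_i-z_j|$.

(a) If $\dot z$ is bounded and the graph is $\tau$-connected for every $\tau$, then $\Delta\to0$.

(b) If $\dot z\in L_2$ and the graph is $\tau$-connected for some $\tau$, then $\Delta\to0$ and $\Delta\in L_2$.

*Proof.* Let the graph be $\tau$-connected. There is $\delta>0$ such that $\int_t^{t+\tau}a_S\ge\delta$ for all cuts and all large $t$. Fix such a $t$ with $\Delta(t)>0$, and project the points $z_i(t)$ onto the line through two farthest ones. The largest gap between consecutive projections defines a cut $S$ with
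$$|z_i(t)-z_j(t)|\ge\Delta(t)/N\qquad(i\in S,\ j\notin S). \tag{A.3}$$
For these pairs and $s\in[t,t+\tau]$, we have $\Delta(t)/N\le|z_i(s)-z_j(s)|+2\int_t^{t+\tau}|\dot z|$. Square this inequality, multiply by $a_{ij}(s)$, sum over the pairs, integrate in $s$ and divide by $\int_t^{t+\tau}a_S$. The result is
$$\frac{\Delta(t)^2}{N^2}\le\frac2\delta\int_t^{t+\tau}\sum_{i,j}a_{ij}|z_i-z_j|^2ds+8\tau\int_t^{t+\tau}|\dot z|^2ds .$$
In case (a), this gives $\limsup\Delta^2\le8N^2\tau^2\|\dot z\|_\infty^2$ for every $\tau>0$. In case (b), the right-hand side tends to zero and is integrable in $t$. ∎

The next two lemmas concern signals with scalar components, $y(t)\in\mathbb R^N$.

**Lemma 4.** Let $G(t)$ be a bounded measurable symmetric matrix function. At least one of the following statements holds.

(A) For all $s\ge0$ and $K>0$, there is a $C^\infty$ signal $y$ with compact support in $(s,\infty)$ such that
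$$\int_s^t\sigma_i>-1\quad\forall i,\ \forall t\ge s,\qquad\int_s^\infty G[y]>K.$$

(B) There are $s\ge0$ and a nonincreasing function $p:[s,\infty)\to[0,\infty)^N$ with $Q_p\succeq G$ almost everywhere.

*Proof.* Suppose that (A) fails for some $s,K$, and fix $T>s$. For smooth $y$ with compact support in $(s,T)$, define
$$\Phi(y)=(E,J)\in C([s,T],\mathbb R^N)\times\mathbb R,\qquad E_i(t)=\int_s^t\sigma_i,\qquad J=\int_s^TG[y].$$
Let $\mathcal K$ be the closure of the range of $\Phi$. It is a cone because $\Phi$ is quadratic.

Given two such signals $y,\hat y$, put $y^\nu=\sqrt2\,(y\cos\nu t+\hat y\sin\nu t)$. For any symmetric matrix $M$,
$$M[y^\nu]=M[y]+M[\hat y]+(M[y]-M[\hat y])\cos2\nu t+2\,y^\top M\hat y\,\sin2\nu t .$$
By the Riemann–Lebesgue lemma, $\Phi(y^\nu)\to\Phi(y)+\Phi(\hat y)$ as $\nu\to\infty$. The convergence is uniform in $t$ because the functions $E_i$ have a Lipschitz constant independent of $\nu$. Hence $\mathcal K$ is convex.

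Since (A) fails, $\mathcal K$ does not meet the open convex set
$$\mathcal U=\{(E,J):\ E_i(t)>-1\ \ \forall i,t,\quad J>K\}.$$
By the Hahn–Banach and Riesz theorems, some nonzero functional $\sum_i\int E_i\,d\mu_i+\lambda J$ is nonpositive on $\mathcal K$ and nonnegative on $\mathcal U$. The set $\mathcal U$ is invariant under adding nonnegative elements, so $\mu_i\ge0$ and $\lambda\ge0$. Evaluation at $(-\mathbf 1,K)\in\overline{\mathcal U}$ gives $\sum_i\mu_i([s,T])\le\lambda K$. Thus $\lambda>0$, and we normalize $\lambda=1$.

The functions $p_i(t)=\mu_i([t,T])$ are nonincreasing with values in $[0,K]$. Fubini's theorem gives $\int E_i\,d\mu_i=\int_s^Tp_i\sigma_i\,dt$. By (A.1),
$$\int_s^T(G-Q_p)[y]\,dt\le0$$
for all admissible $y$. Take $y=\varphi(t)v$ with $v\in\mathbb Q^N$ and $\varphi^2$ approximating the indicator of an interval. It follows that $Q_p\succeq G$ almost everywhere on $(s,T)$.

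Extend $p$ by zero beyond $T$, and let $T=s+1,s+2,\dots$. By Helly's selection theorem, a subsequence of these functions converges at every point of $[s,\infty)$. The limit satisfies (B). ∎

From now on, $\psi:\mathbb R\to[0,1]$ is a fixed $C^\infty$ function equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$.

**Lemma 5.** Let $\bar y:\mathbb R\to\mathbb R^N$ be a $C^\infty$ signal whose integrals $I_i(t)=\int_0^t\sigma_i$ are bounded below on $[0,\infty)$. Let $\mathbf n\in\mathbb R^m$ be a unit vector. Then there are $C^\infty$ IFP($\alpha_i$) agents of order at most four and a solution of (1), (3) on $[0,\infty)$ with $y_i=\bar y_i\mathbf n$. The agents can be chosen regular in either of the following cases:

(a) $\bar y(t)=H(\rho(t))$ for $t\ge0$, where $H$ is $C^\infty$ and $\rho(t)$ is a bounded solution of a $C^\infty$ system $\dot\rho=F(\rho)$ in $\mathbb R^3$;

(b) $I_i(t)\to\infty$ for every $i$.

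*Proof.* Choose $C$ so that $\eta_i(t):=\sqrt{C+2I_i(t)}\ge1$ for all $i$ and $t\ge0$. Agent $i$ has state $(\rho,\eta)$ and equations
$$\dot\rho=F(\rho),\qquad\dot\eta=\frac{\chi}{\eta}\big(H_i(\rho)\,\mathbf n^\top u_i+\alpha_i|u_i|^2\big),\qquad y_i=\chi H_i(\rho)\,\mathbf n .$$
Here $\chi=\psi(\eta/\ell(\rho))$ with $\ell\ge1$, and expressions with the factor $\chi$ are set to zero wherever $\chi=0$. Since
$$\tfrac{d}{dt}\big(\eta^2/2\big)=y_i^\top u_i+\chi\alpha_i|u_i|^2\le y_i^\top u_i+\alpha_i|u_i|^2,$$
the agent is IFP($\alpha_i$).

Suppose that a solution of $\dot\rho=F(\rho)$ satisfies $H(\rho(t))=\bar y(t)$ and $\ell(\rho(t))\le\min_i\eta_i(t)$. Then $(\rho(t),\eta_i(t))$ is the required closed-loop solution, and $\chi=1$ along it. In general it suffices to take $\rho(t)=t$, $F=1$, $H=\bar y$ and $\ell=1$.

In case (a), take the given $F,H$ and $\ell=1$. Multiply $F$ by a smooth cutoff that equals $1$ on the trajectory and vanishes outside a ball $B$. Let $\Theta(\rho)\ge0$ be smooth, radially unbounded and zero on $B$. Then $\dot\Theta=0$ along all solutions, so $\eta^2/2+\Theta(\rho)$ is a radially unbounded storage function.

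In case (b), the function $t\mapsto\inf\{\min_i\eta_i(s):s\ge\max(t,0)\}$ is nondecreasing, at least $1$, and tends to infinity. Convolve it with a smooth probability density supported in $[0,1]$. This gives a smooth function $\lambda\ge1$ with $\lambda(t)\to\infty$ and $\lambda\le\min_i\eta_i$ on $[0,\infty)$.

Take $\rho\in\mathbb R$, $F(\rho)=-\rho^2$ and $\rho(t)=1/(1+t)$. For $\rho>0$, put $H(\rho)=\bar y(1/\rho-1)$ and $\ell(\rho)=\lambda(1/\rho-1)$. For $\rho\le0$, put $\chi=0$. Since $\ell(\rho)\to\infty$ as $\rho\downarrow0$, the function $\chi$ vanishes near every point $(0,\eta)$. The agent is therefore $C^\infty$. Cutting off $F$ and adding $\Theta$ as in case (a) makes it regular. ∎

### A.2 Proof of Theorem 1

*Sufficiency.* By (5) and Lemma 2, the function $\Pi[y]=\frac1{2N}\sum_{i,j}|y_i-y_j|^2$ is integrable. For regular agents, the same lemma gives prolongability and boundedness of $x$ and $\dot y$. Barbalat's lemma then gives $y_i-y_j\to0$.

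*Necessity.* Apply Lemma 4 with $G=\Pi$, and suppose that (A) holds. For $k\ge1$, choose a signal $y^k$ for $K=2^k$, supported to the right of $k$ and of all previous supports. The signal $\bar y=\sum_k2^{-k/2}y^k$ is smooth and satisfies $I_i\ge-1$ and $\int_0^\infty\Pi[\bar y]=\infty$. Lemma 5 then gives a group in $\mathcal P(\alpha)$ with a solution that is not $L_2$-synchronized.

Hence (B) holds, that is, $Q_p\succeq\Pi$ almost everywhere for a nonincreasing $p\ge0$. Comparing diagonal entries gives
$$1-1/N\le(Q_p)_{ii}\le p_id_i^+\le Dp_i .$$
By monotonicity, this lower bound on $p_i$ holds at every point. So $p$ is a multiplier satisfying (5). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

*Sufficiency.* In statement 1, Lemma 1(b) and (4) give
$$Q_p[y]\ge c\sum_{i,j}a_{ij}|y_i-y_j|^2\qquad\text{for almost all }t\ge t_0, \tag{A.4}$$
with a constant $c>0$.

In statement 2, the matrix corresponding to the indices $\theta\alpha_i$ is $\theta Q_p+\frac{1-\theta}2(PL+L^\top P)$. By Lemma 1(a), and Lemma 1(b) with zero indices, it also satisfies (A.4). In both cases, Lemmas 2 and 3(a) give the conclusion.

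*Necessity.* By Lemma 1(a), it suffices to treat statement 2. Assume that (3) synchronizes $\mathcal R(\alpha)$.

**Step 1: connectivity.** Suppose that Definition 1 fails for some $\tau$ and $S$. Choose $t_1\ge\max(1,\tau)$ and $t_{k+1}\ge2t_k$ such that the windows $J_k=[t_k-\tau/2,\,t_k+\tau/2]$ satisfy $\int_{J_k}a_S\le2^{-k}$. Put
$$b_k(t)=1/\cosh\big(\nu(t-t_k)\big),\qquad b=\sum_kb_k .$$
We have $b_k\le2e^{-\nu|t-t_k|}$, and $|b_k^{(n)}|\le C_nb_k$ with constants independent of $k$. Hence $b$ is smooth, and $b,\dot b$ are bounded. Fix $\nu$ so large that $b\le1/4$ outside the windows.

The signal $\bar y=\psi(2b)\mathbf 1_S$ vanishes outside the windows and equals $\mathbf 1_S$ at each $t_k$, so it is not synchronized. For $i\notin S$ we have $\sigma_i\ge0$, and for $i\in S$ we have $\sigma_i\ge-\psi(2b)^2a_S$. Thus $I_i\ge-1$ for all $i$.

It remains to generate $b$ by a smooth autonomous system. Since $\ddot b_k=\nu^2(b_k-2b_k^3)$,
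$$\ddot b=\nu^2(b-2b^3)+\gamma(t),\qquad\gamma=2\nu^2\Big(b^3-\sum_kb_k^3\Big).$$
Every monomial in $\gamma$ has two factors with different indices, so $|\gamma^{(n)}|\le C_n'\sum_{k<l}b_kb_l$. For $k<l$ and $t\ge0$, the number $d=|t-t_k|+|t-t_l|$ satisfies $d\ge t_l/2$ and $d\ge t-t_l$. Hence $d\ge(t+t_l)/5$ and $b_kb_l\le4e^{-\nu(t+t_l)/5}$. Because $t_l\ge2^{l-1}$, it follows that $\gamma$ and all its derivatives are $O(e^{-\nu t/5})$.

Consequently, the function $g$ defined by $g(r)=\gamma(1/r-1)$ for $r>0$ and $g(r)=0$ for $r\le0$ is $C^\infty$. The bounded function $\rho=(1/(1+t),\,b,\,\dot b)$ solves
$$\dot\rho_1=-\rho_1^2,\qquad\dot\rho_2=\rho_3,\qquad\dot\rho_3=\nu^2(\rho_2-2\rho_2^3)+g(\rho_1).$$
Lemma 5(a) gives regular agents that are not synchronized, a contradiction.

**Step 2: existence of a monotone solution.** Apply Lemma 4 to each of the matrices $G_i=-Q_{e_i}$, for which $G_i[y]=\sigma_i$. Suppose that (A) holds for all $i$.

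Fix a smooth function $\varphi$ with compact support in $(0,1)$ and maximum $1$. A *pulse* is a time shift of $\varphi e_1$. Since $A$ is bounded, $\int|\sigma_i|\le M$ for all pulses and all $i$, with some constant $M$.

Build $\bar y$ from consecutive stages. A stage consists of $N$ signals given by (A) for $G_1,\dots,G_N$ with $K=N+M$, followed by a pulse, all on successive disjoint intervals. Within a stage, each $I_i$ drops by less than $N+M$ below its value at the start of the stage. Over the whole stage, it increases by more than $K-(N-1)-M=1$.

Thus $I_i\to\infty$ for all $i$, while $\bar y_1-\bar y_2=1$ at arbitrarily late times. By Lemma 5(b), this contradicts the assumption. So (B) holds for some $G_i$. Adding $e_i$ to the function in (B), we obtain a nonincreasing $p\ge0$ with $p_i\ge1$ and $Q_p\succeq0$ almost everywhere.

**Step 3: positivity.** The set $S=\{j:\lim_{t\to\infty}p_j(t)>0\}$ is nonempty. Suppose that it is a cut. Lemma 1(a) gives $p^\top L\mathbf 1_S=0$, that is,
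$$\sum_{j\in S,\ k\notin S}p_ja_{jk}=\sum_{j\notin S,\ k\in S}p_ja_{jk}\qquad\text{almost everywhere}.$$
The right-hand side tends to zero. Hence $\int_t^{t+1}a_S\to0$, contrary to Step 1. Therefore $S$ contains all nodes and $p$ is a multiplier. ∎

*Proof of Corollary 1.* By compactness and continuity, all $a_S(t)$ and $q_i(t)$ have a common positive lower bound. In particular, the graph is $\tau$-connected for every $\tau$. A multiplier balances the graph exactly when $p/(\mathbf 1^\top p)=q$ almost everywhere. So statement 3 is equivalent to balanceability, and hence to statement 2 by Theorem 2.

Condition (5) implies balanceability by Lemma 1(a). Conversely, balanceability gives (A.4), which implies (5) by (A.3) and the lower bound on $a_S$. Theorem 1 now gives the equivalence with statement 1. The last assertion holds because a function of finite total variation has a limit. ∎

### A.4 Proof of Theorem 3

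Let $T$ be the period, $\bar L$ the mean Laplacian and $\bar q$ its Perron vector. The function $\bar q^\top L(t)$ has zero mean and does not vanish almost everywhere. So its Fourier coefficient of some order $n\ge1$ is nonzero. Put $\omega=\pi n/T$ and
$$L_\phi=\frac2T\int_0^T\cos^2(\omega t+\phi)L(t)\,dt=\bar L+\frac1T\int_0^T\cos(2\omega t+2\phi)L(t)\,dt .$$
Each $L_\phi$ is the Laplacian of a strongly connected graph, and its Perron vector $q_\phi$ is smooth in $\phi$. A prime will denote $d/d\phi$.

We claim that $q_\phi^\top L_\phi'\ne0$ for some $\phi$. Otherwise, differentiating $q_\phi^\top L_\phi=0$ gives $(q_\phi')^\top L_\phi=0$. Together with $\mathbf 1^\top q_\phi'=0$, this makes $q_\phi$ constant. Since $L_\phi+L_{\phi+\pi/2}=2\bar L$, the constant is $\bar q$. Then $\bar q^\top L_\phi=0$ for all $\phi$, contrary to the choice of $n$.

Fix such a $\phi$ and let $\vartheta(t)=\omega t+\phi$. Define the real-linear map $U:\mathbb C^N\to\mathbb C^N$ by
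$$U(z)=-\frac1T\int_0^Te^{-\imath\vartheta}L(t)\operatorname{Re}(e^{\imath\vartheta}z)\,dt .$$
Then $U(\mathbf 1)=0$ and, for real vectors $a,b$,
$$\operatorname{Re}U(a+\imath b)=-\tfrac12L_\phi a-\tfrac14L_\phi'b .$$
The range of $L_\phi$ is the hyperplane $q_\phi^\perp$, which does not contain the range of $L_\phi'$. Hence $\operatorname{Re}U(z^0)=\mathbf 1$ for some $z^0$.

Put $z^*=\mathbf 1+\mu z^0$. For small $\mu>0$, all the numbers
$$\beta_i=\frac{U_i(z^*)}{z_i^*}=\frac{\mu U_i(z^0)}{1+\mu z_i^0}$$
have positive real parts. Fix such a $\mu$ and set
$$\kappa_i=1/\operatorname{Re}\beta_i,\qquad\delta_i=-\kappa_i\operatorname{Im}\beta_i,\qquad g_i=\varepsilon\kappa_i,\qquad\omega_i=\omega+\varepsilon\delta_i,$$
where $\varepsilon>0$ is small.

In the variables $z_i=e^{-\imath\vartheta}(\dot\xi_i+\imath\omega_i\xi_i)$, the network (3), (6) becomes
$$\dot z_i=\varepsilon\big(\imath\delta_iz_i+\kappa_ie^{-\imath\vartheta}u_i\big),\qquad u=-L(t)\operatorname{Re}(e^{\imath\vartheta}z). \tag{A.5}$$
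This is a linear system $\dot z=\varepsilon B(t)z$ on $\mathbb R^{2N}$, with $B$ bounded and independent of $\varepsilon$. It is $T$-periodic because $e^{\imath\vartheta(t+T)}=(-1)^ne^{\imath\vartheta(t)}$. The mean $\bar B$ satisfies
$$(\bar Bz^*)_i=(\imath\delta_i+\kappa_i\beta_i)z_i^*=z_i^* .$$
The monodromy matrix is $I+\varepsilon T\bar B+O(\varepsilon^2)$. By continuity of eigenvalues, it has an eigenvalue $1+\varepsilon T(1+o(1))$, whose modulus exceeds $1$ for small $\varepsilon$. So some solution grows exponentially.

If all differences $y_i-y_j$ were bounded along this solution, then $u$ would be bounded. By (A.5), $|z_i(t)|\le|z_i(0)|+g_i\int_0^t|u_i|$ would then grow at most linearly, a contradiction. ∎

### A.5 Proofs of Theorem 4 and Corollary 2

We first bound the weights by the standard push-sum argument. The system for $w$ preserves positivity and the sum $\sum_iw_i=N$. The functions $\hat w_i=e^{Dt}w_i$ satisfy $\dot{\hat w}_i\ge\sum_ja_{ij}\hat w_j\ge0$.

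Choose $\delta\in(0,1]$ such that $\int_t^{t+\tau}a_S\ge\delta$ for all cuts and all large $t$. If $\hat w_j(t)\ge\mu$ for all $j$ outside a cut $S$, then $\hat w_i(t+\tau)\ge\mu\delta/N$ for some $i\in S$. Start from a node with $w_j(t)\ge1$ and repeat this step $N-1$ times. For large $t$, we obtain
$$w_i\big(t+(N-1)\tau\big)\ge\big(\delta e^{-D\tau}/N\big)^{N-1}\qquad\forall i .$$
Since also $w_i(t)\ge e^{-Dt}$, all $w_i$ are bounded away from zero on $[0,\infty)$.

Next, (7) gives a continuous-time, forced version of a known identity for averaging dynamics (Touri and Nedić, 2014):
$$\begin{aligned}
\frac d{dt}\sum_i\frac{w_i|z_i|^2}2&=\sum_{i,j}a_{ij}w_j\Big(\frac{|z_i|^2-|z_j|^2}2+z_i^\top(z_j-z_i)\Big)-\sum_iz_i^\top u_i\\
&=-\frac12\sum_{i,j}a_{ij}w_j|z_i-z_j|^2-\sum_iz_i^\top u_i .
\end{aligned}$$
Let $W=\sum_i(E_i+w_i|z_i|^2/2)\ge0$, with $E_i$ from (A.2). Since $y_i-z_i=-u_i/k_i$,
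$$\dot W=-\frac12\sum_{i,j}a_{ij}w_j|z_i-z_j|^2-\sum_i\Big(\frac1{k_i}-\alpha_i\Big)|u_i|^2\le0 .$$
Thus $E_i$ and $z_i$ are bounded on the interval of existence.

If this interval is $[0,\infty)$, then $u_i\in L_2$ and $\sqrt{a_{ij}}\,(z_i-z_j)\in L_2$. By (7), $\dot z\in L_2$. Lemma 3(b) gives $z_i-z_j\in L_2$ and $z_i-z_j\to0$. Hence
$$y_i-y_j=z_i-z_j-u_i/k_i+u_j/k_j\in L_2 .$$
For regular agents, (A.2) bounds $x$. The solution is therefore prolongable to $\infty$, the functions $u$ and $\dot y$ are bounded, and Barbalat's lemma gives output synchronization. ∎

*Proof of Corollary 2.* Both closed loops are linear delay systems with bounded coefficients, once $w$ is regarded as a known function, so their solutions are global. By (9), we may use $E_i=\mathcal V_i+\int_0^t\sigma_i\ge0$ in place of (A.2).

In statement 1, Lemma 2 and (A.4) give $\sqrt{a_{ij}}\,(v_i-v_j)\in L_2$. Hence $u\in L_2$ and, by (8), $\dot v\in L_2$. Lemma 3(b) gives the claim.

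In statement 2, the preceding proof gives $u,\dot z\in L_2$ and $z_i-z_j\to0$. Then $\dot u_i=k_i(\dot z_i-\dot v_i)\in L_2$, so $u_i\to0$ and $z_i-v_i\to0$. By (7) and (8), the quantity
$$\sum_i\Big(w_iz_i+v_i+\int_{t-\alpha_i}^tu_i\,ds\Big)$$
is constant, and it equals $2\sum_jv_j(0)$. Since $\sum_iw_i=N$, it also equals $2Nv_k(t)+o(1)$ for every $k$. ∎
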